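# Paced Optimism: Width-Independent Fast Learning in General Games and Positive Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce *Paced Optimism*, a framework for fast learning in games whose payoffs span many orders of magnitude. Self-play regret is now known to be constant in the horizon, but the known bounds are proportional to the largest payoff. Reaching an equilibrium in which nobody can improve by more than an $\epsilon$ fraction of their *own* payoff therefore takes about $\rho/\epsilon$ rounds, where the width $\rho$ is the ratio of the largest payoff to the smallest. We improve this dependence exponentially. With one shared number per round, our dynamics reach such a coarse correlated equilibrium in $n^3\,\mathrm{polylog}(nd\rho/\epsilon)/\epsilon$ rounds. This holds in every $n$-player, $d$-action cost game, every reward game, and every two-player game with positive payoffs. Combining the same principle with intrinsic Lipschitzness gives a deterministic algorithm for mixed packing–covering linear programs that takes $\tilde O(1/\epsilon)$ parallel iterations, regardless of width. The best previous bounds we know of are $\tilde O(1/\epsilon^3)$ for mixed programs and $\tilde O(1/\epsilon^2)$ for pure ones. Our bound is optimal among local algorithms, up to logarithmic factors.

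## 1 Introduction

Regret minimization is the standard link between individual learning and equilibrium. When every player has small regret, average play is close to a coarse correlated equilibrium (CCE). Since Syrgkanis et al. (2015), a central question has been how much the predictability of self-play can speed up this convergence. Cautious Optimism (Soleymani, Piliouras, and Farina, 2025) attains regret $O(n\log^2 d\log T)$ over $T$ rounds. Recent work reduces this to $O(\sqrt n\log d)$.

These bounds assume payoffs of magnitude at most one. The normalization is harmless only if equilibrium payoffs are comparable to the largest payoff. If one outcome costs a billion times more than ordinary play, the error guarantee stays above the ordinary cost for a billion rounds, even if the learners soon avoid that outcome. Guarantees on the price of anarchy, which are multiplicative, are delayed in the same way.

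Optimization knows this obstacle as *width* (Plotkin et al., 1995). Even in zero-sum games with nonnegative payoffs, which are packing and covering linear programs, accelerated parallel methods depend polynomially on width or dimension. Width-independent ones take $1/\epsilon^2$ iterations. This leads to our question.

> *Can learning in general games converge at the rate $\tilde O(1/T)$ when each player's error is measured against the payoff it actually receives?*

We show that it can. The idea is to give the two directions of change different speeds. Costs are allowed to rise only slowly, while an expensive action can be abandoned quickly. By the time an action is costly enough to destabilize learning, it is no longer being played.

### 1.1 Prior Work and Context for Paced Optimism

Daskalakis et al. (2021) obtained polylogarithmic regret from the higher-order smoothness of self-play. Piliouras et al. (2022) accelerated learning through implicit updates computed by contraction. Soleymani et al. (2025) introduced state-dependent, non-monotone learning rates and the notion of intrinsic Lipschitzness. Liu et al. (2026) and Abbadi et al. (2026) obtained constant regret through high-order prediction. The bound $O(\sqrt n\log d)$ is due to Soleymani and Piliouras (2026) and, with another algorithm, to Ha and Luo (2026).

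Scale-invariant dynamics (Tsuchiya et al., 2026) need not know the payoff range, but their regret is still proportional to it. Small-loss bounds (Foster et al., 2016) also need a number of rounds linear in the width. The ellipsoid method of Papadimitriou and Roughgarden (2008) avoids width, but it is centralized and polynomial in $d$.

| Method | Rounds to a relative $\epsilon$-CCE |
|---|---|
| Hedge (Foster et al., 2016) | $O(\rho\log d/\epsilon^2)$ |
| Cautious Optimism (Soleymani et al., 2025) | $\tilde O(n\rho/\epsilon)$ |
| Soleymani and Piliouras (2026); Ha and Luo (2026) | $O(\sqrt n\,\rho\log d/\epsilon)$ |
| **This paper**, cost games | $\tilde O(n^2/\epsilon)$ |
| **This paper**, reward games and two-player games | $\tilde O(n^3/\epsilon)$ |

*Table 1. Here $\tilde O$ hides powers of $\log(nd\rho/\epsilon)$. The last two rows use shared round weights.*

Width-independent parallel algorithms for positive linear programs begin with Luby and Nisan (1993) and Young (2001). Mahoney et al. (2016) need $\tilde O(\epsilon^{-2})$ iterations for pure programs and $\tilde O(\epsilon^{-3})$ for mixed ones. With $N$ nonzeros, randomized sequential methods solve pure programs in time $\tilde O(N/\epsilon)$ (Allen-Zhu and Orecchia, 2015; Wang et al., 2016). For mixed programs the time is $\tilde O(N/\epsilon^2)$ (Young, 2014). Boob et al. (2019) reach a $1/\epsilon$ rate, with linear dependence on width.

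### 1.2 Contributions and Techniques

Our first main result, Theorem 4.5, gives the bounds in Table 1. It implies width-independent convergence to the price of anarchy and, at a cost polynomial in $d$, to correlated equilibria. Our second main result, Theorem 7.1, solves mixed packing–covering programs in depth $\tilde O(1/\epsilon)$ and work $\tilde O(N/\epsilon)$.

The usual analysis of optimism charges prediction errors to the movement of strategies. That charge scales with the width, since a tiny change in a rare action can dominate another player's payoff. We instead prove that the *logarithms* of all payoffs are predictable to exponential accuracy. We then bound how often the players must slow down.

Several ingredients are borrowed. Our forecast filter is of the type used by Liu et al. and Abbadi et al., and its analysis follows the smoothness principle of Daskalakis et al. Floors, truncation and variable step lengths are familiar from width-independent solvers (Garg and Könemann, 2007; Awerbuch and Khandekar, 2008; Allen-Zhu and Orecchia, 2015). Section 7 uses proportional response (Wu and Zhang, 2007) and a shared regularizer in the manner of Sherman (2017).

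The results have limits. Players never see each other's payoff vectors, but they share one number per round, so the dynamics are not strictly uncoupled. The logarithmic factors are large, and for constant $\rho$ the earlier bounds are better. Games with both a cost minimizer and several reward maximizers incur an extra factor of $d$.

### 1.3 Organization of the Paper

Section 2 gives the model, Section 3 the dynamics, and Section 4 their analysis. Sections 5 and 6 treat social welfare and correlated equilibria. Section 7 treats linear programs. Deferred proofs are in the appendix.

## 2 Finite Games and Learning Dynamics

There are $n\ge2$ players with $d\ge2$ actions each. Player $i$ has a payoff function $U_i:[d]^n\to[1,\rho]$. It is either a *maximizer* ($\chi_i=1$) or a *minimizer* ($\chi_i=-1$). A reward game has only maximizers, and a cost game has only minimizers. Throughout, $\epsilon\in(0,1]$.

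**Definition 2.1.** A distribution $\mu$ over action profiles is a *relative $\epsilon$-CCE* if, for every player $i$ and action $b$,
$$\chi_i\,\mathbb E_{a\sim\mu}\big[U_i(b,a_{-i})-U_i(a)\big]\le\epsilon\,\mathbb E_{a\sim\mu}U_i(a).$$
It is a *relative $\epsilon$-correlated equilibrium* if this holds with $b$ replaced by any function of $a_i$.

Payoffs in $[0,1]$ are covered by adding a small $\zeta>0$ and rescaling. This gives $\rho=1+1/\zeta$ and an extra additive error of $\epsilon\zeta$.

In round $t=0,1,\dots$, player $i$ plays a mixed strategy $x_i^t$ and observes the vector $\nu_i^t[a]=U_i(a,x_{-i}^t)$. The round has a weight $w^t>0$, which can be read as its duration. Define
$$\mathrm{Pay}_i^T=\sum_{t=0}^Tw^t\langle x_i^t,\nu_i^t\rangle,\qquad \mathrm{Reg}_i^T=\max_a\ \chi_i\Big(\sum_{t=0}^Tw^t\nu_i^t[a]-\mathrm{Pay}_i^T\Big).$$
The *weighted play* is the mixture of the product distributions $x^t$ with weights proportional to $w^t$. It is a relative $\epsilon$-CCE exactly when $\mathrm{Reg}_i^T\le\epsilon\,\mathrm{Pay}_i^T$ for all $i$. We omit the player index when it is clear.

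Both unequal weights and self-play are needed. With equal weights, the first round alone can cost $\Omega(\rho)$. An adversary can charge $\rho$ to the learner's likeliest action and $1$ to the others. For fewer than $d$ rounds, the learner then pays at least $\rho/d$ times the cost of the best action, whatever the weights.

## 3 Paced Optimism

Let $C_0$ be a sufficiently large absolute constant, and set
$$L=\Big\lceil C_0\log\frac{nd\rho}{\epsilon}\Big\rceil,\qquad \beta=2^{-L},\qquad \kappa=\frac1{nL^7},\qquad \gamma=\frac{\kappa}{L^2},\qquad\theta=\frac{\epsilon}{8L}.$$
Here $\beta$ is a probability floor, $\kappa$ is the fast speed and $\gamma$ is the slow speed. We use freely that $L$ is large, that $2\beta\le\gamma$, and that $d\rho\beta\le\epsilon/100$. Constants in $O(\cdot)$ do not depend on $C_0$.

### 3.1 Forecasts

Let $\ell^t=\log\nu^t$ coordinatewise, with $\ell^t=\ell^0$ for $t<0$. Define coefficients $c_m$ and forecasts $\hat\nu^t$ by
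$$E(z)=\Big(\frac{1-z}{1-(1-1/L)z}\Big)^L=1-\sum_{m\ge1}c_mz^m,\qquad \log\hat\nu^t=\sum_{m\ge1}c_m\ell^{t-m}.$$
This is a cascade of $L$ first-order filters, so it takes $O(dL)$ operations per round.

### 3.2 Learning Rates and Round Weights

Let $\phi(g)=(g^{-L}+\kappa^{-L})^{-1/L}$. This function is increasing, is at most $\min\{g,\kappa\}$, and is at least $(1-\beta)g$ for $g\le\kappa/2$.

> **Algorithm 1 (Paced Optimistic Multiplicative Weights).** In round $0$, play uniformly, with $w^0=e^{-L^2}$. Set $w^1=e^\gamma w^0$ and $\sigma_i^1=1$. In round $t\ge1$, each player does the following.
>
> 1. *Optimism.* Set $g^t=w^t\hat\nu^t/\sigma^t$.
> 2. *Truncation and floor.* Set
> $$h^t[a]=\begin{cases}\phi(g^t[a])\,\big(1-\beta/x^{t-1}[a]\big)&\text{for a minimizer,}\\ g^t[a]+\beta\langle x^{t-1},g^t\rangle/x^{t-1}[a]&\text{for a maximizer.}\end{cases}$$
> 3. *Play.* Set $x^t[a]=x^{t-1}[a]\exp\big(\chi(h^t[a]-p^t)\big)$, where the scalar $p^t$ normalizes $x^t$. Observe $\nu^t$.
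> 4. *Scale.* Set $\sigma^{t+1}=\sigma^t(1+\theta p^t)$.
> 5. *Pace.* Set $v_i^t=\langle x_i^{t-1},g_i^t\rangle$ for a minimizer and $v_i^t=\|g_i^t\|_L$ (the $\ell_L$ norm) for a maximizer.
>
> The next round has weight $w^{t+1}=w^t\exp(\gamma-24V^t)$, where $V^t=\sum_iv_i^t$.

The weight $w^t$ is the only shared quantity. It grows by default, and each player slows its growth according to what it has at stake. The private scale $\sigma_i^t$ tracks a small fraction of the player's accumulated payoff, which lets players with very different payoffs use the same weights. As in Cautious Optimism, the learning rate $w^t/\sigma_i^t$ depends on the state and need not be monotone.

## 4 Analysis of Paced Optimism

Assume that all players follow Algorithm 1. The analysis has four steps, proved in Appendix A.

### 4.1 Step I: Relative Predictability

**Lemma 4.1.** For every $t\ge1$, every player and every action $a$:

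1. $x^t[a]\ge\beta$ for a minimizer, $x^t[a]\ge\beta/8$ for a maximizer, and $x^t[a]/x^{t-1}[a]\in[1/2,2]$;
2. $|\log(\hat\nu^t[a]/\nu^t[a])|\le\beta$;
3. $V^t\le\gamma$ and $g^{t+1}[a]\le e^{2\gamma}g^t[a]$.

An expected payoff is a sum of positive terms. Its logarithm is therefore an analytic function of the log-probabilities, with bounds that do not involve $\rho$. The lemma follows from this by induction on time.

### 4.2 Step II: Truncation Is Harmless

A scaled cost needs order $1/\gamma$ rounds to double. Near the truncation level, the action's probability falls at a rate of order $\kappa\gg\gamma$. It reaches the floor before truncation matters.

**Lemma 4.2.** For every player and $t\ge1$, $\ |\langle x^t,h^t-g^t\rangle|\le6d\rho\beta\,\langle x^t,g^t\rangle$.

### 4.3 Step III: Regret Analysis

**Proposition 4.3.** For every player and $T\ge1$, $\ \mathrm{Reg}_i^T\le\frac\epsilon4\,\mathrm{Pay}_i^T+2L$.

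### 4.4 Step IV: Growth of the Weights

The regret bound is useful only once the total weight is large. Call a game *regular* if it has no minimizer or at most one maximizer. All cost games, reward games and two-player games are regular.

**Proposition 4.4.** We have $\sum_{t=1}^Tw^t\ge3L/\epsilon$ for all $T\ge T_0$, where
$$T_0=\begin{cases}O(n^2L^{11}/\epsilon)&\text{in cost games,}\\ O(n^3L^{13}/\epsilon)&\text{in regular games,}\\ O(n^3dL^{12}/\epsilon)&\text{in all games.}\end{cases}$$

**Theorem 4.5 (Width-independent learning).** If all players follow Algorithm 1, the weighted play is a relative $\epsilon$-CCE at every time $T\ge T_0$.

*Proof.* Payoffs are at least one, so $\mathrm{Pay}_i^T\ge3L/\epsilon$. Proposition 4.3 then gives $\mathrm{Reg}_i^T\le(\frac14+\frac23)\epsilon\,\mathrm{Pay}_i^T$. ∎

## 5 Fast Convergence of Social Welfare

Let $S(a)=\sum_iU_i(a)$, and let $a^*$ be a socially optimal profile. A $(\lambda,\mu)$-smooth cost game (Roughgarden, 2015) satisfies $\sum_iU_i(a_i^*,a_{-i})\le\lambda S(a^*)+\mu S(a)$ for all $a$. In a smooth reward game, the left side is instead at least $\lambda S(a^*)-\mu S(a)$.

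**Corollary 5.1.** After $T_0$ rounds, the weighted play satisfies $\mathbb E\,S\le\frac{\lambda}{1-\mu-\epsilon}S(a^*)$ in smooth cost games with $\mu+\epsilon<1$. It satisfies $\mathbb E\,S\ge\frac{\lambda}{1+\mu+\epsilon}S(a^*)$ in smooth reward games.

*Proof.* Sum the inequalities of Definition 2.1 with $b=a_i^*$, and apply smoothness. ∎

So the robust price of anarchy is approached in polynomially many rounds, even when some outcomes are exponentially worse than the optimum.

## 6 Extension to Correlated Equilibria

Width independence allows reductions that create exponentially small payoffs. Appendix B uses this to write the construction of Blum and Mansour (2007) as an ordinary game with $nd$ players. It relies on the tree formula for stationary distributions, which Anagnostides et al. (2022) also used for swap regret.

**Corollary 6.1.** In every game of Section 2, dynamics that share two numbers per round reach a relative $\epsilon$-correlated equilibrium in $\mathrm{poly}(n,d,\log(\rho/\epsilon))/\epsilon$ rounds.

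## 7 Paced Optimism for Positive Linear Programs

Suppose a maximizer and a minimizer share a payoff matrix $A$. The marginals of a relative $\epsilon$-CCE satisfy $\max_i(A\bar x)_i\le\frac{1+\epsilon}{1-\epsilon}\min_j(A^\top\bar y)_j$. Theorem 4.5 therefore already gives multiplicative solutions of zero-sum games in $\tilde O(1/\epsilon)$ rounds. We now treat the more general mixed problem. This section and Appendix C have their own notation.

Let $P$ and $C$ be nonnegative matrices, and let $N\ge2$ bound their total numbers of rows, columns and nonzeros. A vector $x\ge0$ is *$\epsilon$-feasible* if $Px\le(1+\epsilon)\mathbf1$ and $Cx\ge(1-\epsilon)\mathbf1$. The program is *feasible* if it has a $0$-feasible vector. An iteration is *local* if each row and column communicates only with those with which it shares a nonzero. We count real arithmetic operations, including $\exp$ and $\log$.

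**Theorem 7.1.** There is a deterministic algorithm that returns an $\epsilon$-feasible vector for every feasible program in $O(\log^9(N/\epsilon)/\epsilon)$ local iterations. Each iteration has work $O(N)$ and depth $O(\log N)$. Every local algorithm for this task needs $\Omega(1/\epsilon)$ iterations.

If the output is not $\epsilon$-feasible, the program is infeasible. Pure packing and covering programs are optimized to a factor $1+O(\epsilon)$ by adding the objective as a row and using binary search.

The algorithm is a market. Packing row $i$ sets a price $y_i$. Covering row $k$ has a budget $z_k$, which it splits over its nonzero columns according to a distribution $\pi_k$. Put
$$L=\lceil C_0\log(N/\epsilon)\rceil,\quad\kappa=L^{-2},\quad\eta=L^{-4},\quad\alpha=L^3,\quad\psi(\pi)=\sum_j\pi_j\log\pi_j.$$

> **Algorithm 2.** Normalize the instance as in Appendix C.1. Start with $y_i^0=2N$, $z_k^0=1$, uniform $\pi_k^0$, and $x^0$ given by (1). For $t=1,\dots,T=\lceil8L^8/\epsilon\rceil$, approximately solve
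> $$x_j^t=\frac{1+\sum_kz_k^t\pi_{kj}^t}{(P^\top y^t)_j},\tag{1}$$
> $$y_i^t=\max\big\{1,\ y_i^{t-1}e^{\kappa((Px^t)_i-1)}\big\},\tag{2}$$
> $$\pi_{kj}^t\propto\exp\frac{(z_k^{t-1}/z_k^t)\log\pi_{kj}^{t-1}+\eta\log(C_{kj}x_j^t)}{1+\eta},\tag{3}$$
> $$z_k^t=z_k^{t-1}\exp\Big(-\frac{\eta f_k^t+\psi(\pi_k^t)-\psi(\pi_k^{t-1})}{\alpha}\Big),\tag{4}$$
> where $f_k^t=\sum_j\pi_{kj}^t\log(C_{kj}x_j^t/\pi_{kj}^t)$. Return $\bar x=\frac1T\sum_{t=1}^Tx^t$.

To solve a step, take a guess $(x,z)$ and compute $y,\pi$ from (2) and (3). Let $\Gamma(x,z)$ be the resulting right sides of (1) and (4). Apply $\Gamma$ a total of $L$ times, starting from $(x^{t-1},z^{t-1})$. Take the result as $(x^t,z^t)$, and define $y^t,\pi^t$ by (2) and (3).

Two mechanisms remove the width. Covering rows see only logarithms, so heavily over-covered rows are harmless. Packing loads rise slowly while prices can rise quickly, so loads stay $O(L)$.

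The entropy term in (4) gives the acceleration. Changing a budget changes the learning rate in (3), and this term passes the resulting cost to the budget. The remaining error is second order. It is absorbed by the intrinsic Lipschitzness of entropy, the property identified by Soleymani et al. (2025). Appendix C gives the proof.

## 8 Conclusion

In self-play, the dependence on the payoff range can be made polylogarithmic, while against an adversary it cannot. The same separation of speeds gives accelerated width-independent algorithms for positive linear programs. We leave open whether the shared weight can be removed, whether the factor $d$ is necessary in games that are not regular, and whether the method extends to positive semidefinite programs.

# Appendix

## A Proofs for Section 4

Jensen's inequality and $\mathrm{KL}(x^t\|x^{t-1})\ge0$ give
$$\langle x^t,h^t\rangle\le p^t\le\langle x^{t-1},h^t\rangle\ \text{ (minimizer)},\qquad\langle x^{t-1},h^t\rangle\le p^t\le\langle x^t,h^t\rangle\ \text{ (maximizer)}.\tag{5}$$
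Whenever $x^{t-1}$ satisfies the floors of Lemma 4.1, we also have
$$0\le h^t[a]\le\min\{g^t[a],\kappa\}\ \text{ (minimizer)},\qquad g^t[a]\le h^t[a]\le9\|g^t\|_\infty\ \text{ (maximizer)}.\tag{6}$$
In that case $p^t\ge0$.

### A.1 Proof of Lemma 4.1

Write $\Delta f^t=f^t-f^{t-1}$, $\tau=4L^2$ and $\omega_j=j!/(\tau-L)^j$. A function $F$ *interpolates $f$ at $t$* if it is holomorphic near the disc $|z|\le\tau$ and $F(-m)=f^{t-m}$ for $m=0,\dots,L$. We need four facts.

**(F1)** If $b_a>0$ and the complex numbers $\zeta_a$ satisfy $|\zeta_a|\le r\le1/4$, then $|\log(\sum b_ae^{\zeta_a}/\sum b_a)|\le2r$.

Indeed, the ratio is within $e^r-1$ of one, and $-\log(2-e^r)\le2r$.

**(F2)** If $F$ interpolates $f$ at $t$ and $|F|\le M$ on the disc, then $|\Delta^jf^t|\le M\omega_j$ for $0\le j\le L$.

This follows from $\Delta^jf^t=\int_{[0,1]^j}F^{(j)}(-s_1-\dots-s_j)\,ds$ and Cauchy's estimate with radius $\tau-L$.

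**(F3)** If $|\Delta^jf^t|\le M\omega_j$ for $1\le j\le L$, then a polynomial interpolates $f$ at $t$ and stays within $2LM$ of $f^t$ on the disc.

Take Newton's polynomial $\sum_{j=0}^L\binom{z+j-1}{j}\Delta^jf^t$. Each nonconstant term has modulus at most $M\big(\frac{\tau+L}{\tau-L}\big)^L\le2M$.

**(F4)** $\sum_mc_m=1$ and $\sum_m|c_m|\le8L$.

The first claim is $E(1)=0$. For the second, put $q=1-1/L$ and $R=2/(1+q)$. The map $(1-z)/(1-qz)$ sends $|z|\le R$ to the disc with diameter $[-1,\frac{1+R}{1+qR}]$. So $|E|\le q^{-L}\le4$ there, and $|c_m|\le4R^{-m}=4(1-\frac1{2L})^m$.

**The state.** Let $\xi^t=(\log x^t,\log\sigma^{t+1},\log w^{t+1})$, collecting all players. For $t\ge1$ the algorithm has the form
$$\Delta\xi^t=\Phi(\log x^{t-1},\log g^t).\tag{7}$$
The coordinates of $\Phi$ are $\chi(h[a]-p)$, $\log(1+\theta p)$ and $\gamma-24V$. Off the simplex we define $p=\chi\log\big(\sum_ax[a]e^{\chi h[a]}/\sum_ax[a]\big)$.

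Extend the trajectory backwards. Let $x^s$ be uniform for $s\le0$, and let $\sigma^s=1$ and $w^s=e^{\gamma s-L^2}$ for $s\le1$. Then $\hat\nu^s=\nu^0$ and $\|g^s\|_\infty\le2\rho e^{-L^2}$ for $s\le1$. Hence (7) holds at times $s\le0$ up to an error $O(n\rho e^{-L^2})$.

**Claim.** Suppose $x^{t-1}$ satisfies the floors and $V^t\le2\gamma$. Then:

- $x^t$ satisfies the floors;
- $x_i^t[a]\le e^{9v_i^t}x_i^{t-1}[a]$ for all $i,a$;
- every coordinate of $\Phi$ is holomorphic and bounded by $8\kappa$ on the complex polydisc of radius $1/(8L)$ about $(\log x^{t-1},\log g^t)$.

*Proof of the claim.* Write $x=x^{t-1}$. For a minimizer,
$$x^t[a]\ge x[a](1-h[a])\ge x[a]-\kappa(x[a]-\beta)\ge\beta.$$
For a maximizer, $\|h\|_\infty\le18\gamma$, so $p\le2\langle x,h\rangle\le4\langle x,g\rangle$. If $x[a]\le\beta/4$, then $h[a]\ge p$ and the probability does not fall. Otherwise $x^t[a]\ge e^{-p}\beta/4\ge\beta/8$. The growth bound follows from (5) and (6).

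On the polydisc, (F1) shows that $\phi(g[a])$, $\|g\|_L$ and $\langle x,g\rangle$ are holomorphic. Each changes by a factor $e^\zeta$ with $|\zeta|\le1/(2L)$. Thus $|h[a]|\le3\kappa$ and $|V|\le4\gamma$. The argument of the logarithm defining $p$ is then within $4\kappa$ of one, so $p$ is holomorphic and $|p|\le5\kappa$. The bound on $\Phi$ follows. ∎

**The induction.** We prove the following for every $t\ge0$. At all times $s\le t$, the floors hold, $V^s\le\gamma$, and
$$\|\Delta^{j+1}\xi^s\|_\infty\le10\kappa\,\omega_j\qquad(0\le j\le L).\tag{8}$$
The case $t=0$ is immediate. Assume the statement for $t$.

*Forecasts.* Fix $s\le t$. Since $\omega_{j-1}\le\tau\omega_j$, (8) and (F3) give an interpolant of $\xi$ at $s$ within $20\kappa\tau L=80/(nL^4)$ of $\xi^s$. Substitute it into
$$\ell_i[a]=\log\sum_{a_{-i}}U_i(a,a_{-i})\exp\sum_{j\ne i}\log x_j[a_j].$$
By (F1), this gives an interpolant of $\ell$ within $160L^{-4}$ of $\ell^s$. Applying (F2) to $\ell-\ell^s$,
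$$\|\Delta^j\ell^s\|_\infty\le160L^{-4}\omega_j\qquad(1\le j\le L,\ s\le t).\tag{9}$$
The error $\ell-\log\hat\nu$ is the convolution of $\Delta^L\ell$ with the coefficients of $(1-qz)^{-L}$. These are positive and sum to $L^L$. Therefore
$$\|\ell^s-\log\hat\nu^s\|_\infty\le L^L\omega_L\le3^{-L}\le\beta\qquad(s\le t).\tag{10}$$
Only (8) was used to derive (10).

*Smoothness at $t+1$.* By (9) and (F4), $\|\Delta^j\log\hat\nu^{t+1}\|_\infty\le1280L^{-3}\omega_j$ for $1\le j\le L$. Also, $\log g^{t+1}-\log\hat\nu^{t+1}$ is a difference of two coordinates of $\xi^t$. By (F3), the sequence $(\log x^{s-1},\log g^s)$ has an interpolant $Q$ at $t+1$ that stays within $O(L^{-2})<1/(8L)$ of $Q(0)$.

Comparing $Q(0)$ with $Q(-1)$ gives $V^{t+1}\le2V^t\le2\gamma$. So the claim applies at time $t+1$. It gives the floors, and it shows that $\Phi\circ Q$ is holomorphic and bounded by $8\kappa$. By (7) and (F2),
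$$\|\Delta^{j+1}\xi^{t+1}\|_\infty\le8\kappa\omega_j+O(2^Ln\rho e^{-L^2})\le10\kappa\omega_j,$$
because $\omega_j\ge\tau^{-L}=e^{-O(L\log L)}$. Thus (8), and with it (10), holds at $t+1$.

*Pace at $t+1$.* The bound $V^1\le\gamma$ is immediate, so let $t\ge1$. The claim gives $\nu^{t+1}[a]\le e^{9V^{t+1}}\nu^t[a]\le e^{18V^t}\nu^t[a]$. The scales $\sigma$ do not decrease, so (10) gives
$$\log\frac{g^{t+1}[a]}{g^t[a]}\le2\beta+18V^t+\gamma-24V^t\le2\gamma-6V^t.\tag{11}$$
For minimizers, (5) and (6) give $x^t[a]\le e^{V^t}x^{t-1}[a]$. Hence $V^{t+1}\le V^te^{2\gamma-5V^t}$. If $V^t\ge\gamma/2$, this is at most $V^t$. Otherwise $V^{t+1}\le2V^t\le\gamma$.

This completes the induction. The remaining assertions of the lemma follow from (8) with $j=0$, (10) and (11). ∎

### A.2 Proof of Lemma 4.2

For a maximizer, Lemma 4.1 gives
$$0\le\langle x^t,h^t-g^t\rangle=\beta\langle x^{t-1},g^t\rangle\sum_a\frac{x^t[a]}{x^{t-1}[a]}\le4d\beta\langle x^t,g^t\rangle.$$

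For a minimizer, we show that $x^t[a](g^t[a]-h^t[a])\le3\beta g^t[a]$ for every $a$. Summing then finishes the proof, since $\|g^t\|_1\le2d\rho\min_ag^t[a]$.

If $g^t[a]\le\kappa/2$, then $g^t[a]-h^t[a]\le\beta g^t[a](1+1/x^{t-1}[a])$, and the inequality follows.

If $g^t[a]>\kappa/2$, let $M=\lfloor1/(4\gamma)\rfloor$. By Lemma 4.1, $g^s[a]>\kappa/4$ whenever $\max\{1,t-M\}\le s\le t$. Since $g^1[a]<\kappa/4$, we must have $t-M>1$. Consider one of these rounds $s$.

- If $x^{s-1}[a]\ge2\beta$, then $h^s[a]\ge\kappa/10$ and $p^s\le\gamma$. So $x^s[a]\le e^{-\kappa/20}x^{s-1}[a]$.
- Otherwise $x^s[a]\le2\beta e^\gamma\le3\beta$.

Therefore $x^t[a]\le\max\{3\beta,e^{-M\kappa/20}\}=3\beta$, because $M\kappa/20\ge L^2/100$. ∎

### A.3 Proof of Proposition 4.3

Fix a player and an action $a$. With sums over $1\le t\le T$, put
$$A=\sum w^t\langle x^t,\nu^t\rangle,\qquad B=\sum w^t\nu^t[a],\qquad Z=\sum\sigma^tp^t.$$
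Then $\sigma^{T+1}=1+\theta Z$. The sequence $\sigma^t$ is nondecreasing and $-L\le\log x^t[a]\le0$. Summation by parts gives
$$\chi\Big(\sum\sigma^th^t[a]-Z\Big)=\sum\sigma^t\,\Delta\log x^t[a]\le L\sigma^T\le L+\tfrac\epsilon8Z.$$
Now apply (5), (6) and Lemmas 4.1 and 4.2.

For a minimizer, $\sum\sigma^th^t[a]\le e^\beta B$ and $Z\ge(1-6d\rho\beta)e^{-\beta}A$. Hence $A-B\le\frac\epsilon4A+L$.

For a maximizer, $\sum\sigma^th^t[a]\ge e^{-\beta}B$ and $Z\le(1+6d\rho\beta)e^\beta A$. Hence $B-A\le\frac\epsilon4A+e^\beta L$.

Round $0$ adds at most $\rho e^{-L^2}\le1$ to the regret. ∎

### A.4 Proof of Proposition 4.4

Suppose $\sum_{t=1}^Tw^t<3L/\epsilon$. We bound $T$.

By (5) and (6), $\sigma^tp^t\le10\rho w^t$, so $\sigma^{T+1}\le5\rho$. Since $\log(1+\theta p^t)\ge\theta p^t/2$,
$$\Pi:=\sum_{t=1}^T\sum_ip_i^t\le\frac{2n\log(5\rho)}{\theta}\le\frac{16nL^2}{\epsilon}.$$
Also $\log w^T\le L$, so the update of the weights gives
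$$\gamma T\le2L^2+24\sum_{t=1}^T\sum_iv_i^t.\tag{12}$$

For a minimizer, $v_i^t\le2\langle x^t,g^t\rangle\le3\langle x^t,h^t\rangle\le3p_i^t$. Minimizers thus contribute at most $3\Pi$ to the double sum. Since $1/\gamma=nL^9$, this proves the bound for cost games.

For maximizers, split the rounds greedily into at most $\Pi+1$ intervals $I$, each with $\sum_{t\in I}\sum_jp_j^t\le2$. This is possible because a single round contributes at most $9\gamma\le1$. Fix an interval and a maximizer $i$. For every action $a$, the floor gives
$$\sum_{t\in I}g^t[a]\le\sum_{t\in I}\big(\Delta\log x^t[a]+p^t\big)\le L+2.\tag{13}$$
Hence $\sum_{t\in I}v_i^t\le d(L+2)$. With (12), this proves the bound for all games.

In a regular game, the opponents of $i$ are all maximizers or all minimizers. Let $s\le t$ lie in $I$.

- A maximizer's log-probabilities fall by at most $p_j$ in a round. So in the first case $\nu^t\ge e^{-2}\nu^s$, and $\hat\nu^t\ge\hat\nu^s/8$, coordinatewise.
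- A minimizer's log-probabilities rise by at most $p_j$ in a round. So in the second case $\hat\nu^s\ge\hat\nu^t/8$.

Group the rounds of $I$ by the value of $\lfloor\log_2\|\hat\nu^t\|_\infty\rfloor$. There are at most $L$ groups. In each group, pick the earliest round in the first case and the latest in the second. Let $a$ maximize the forecast in that round. Then $\|g^t\|_\infty\le16g^t[a]$ throughout the group.

Since $v_i^t\le2\|g^t\|_\infty$, inequality (13) gives $\sum_{t\in I}v_i^t\le32L(L+2)$. Now (12) gives $\gamma T=O(n^2L^4/\epsilon)$, as required. ∎

## B Proof of Corollary 6.1

Put $\delta=\epsilon/(2\rho)$ and $\zeta=(\delta/d)^{nd}/d$. Create an agent $(i,a)$ for every player and action, of the same type as $i$. Each agent picks an action in $[d]$. Independently, with probability $\delta$, its choice is replaced by a uniform one. Call the result $f_i(a)$.

Let $R_i$ be the set of actions that every action reaches under iteration of $f_i$. It is either empty or the unique cycle of $f_i$, so $f_i$ permutes it. Whether $a\in R_i$ does not depend on $f_i(a)$. Give agent $(i,a)$ the payoff
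$$\zeta+\mathbb E\Big[\mathbf 1\{a\in R_i\}\sum_{a_{-i}\in\prod_{j\ne i}R_j}U_i(f_i(a),a_{-i})\Big].$$
The logarithm of this game's width is $O(nd\log(d\rho/\epsilon))$. Theorem 4.5 therefore gives a relative $\epsilon/4$-CCE of it within the stated number of rounds.

Under this distribution, let $M(a_1,\dots,a_n)=\Pr[a_j\in R_j\text{ for all }j]$. Its total mass is at least $(\delta/d)^{nd}=d\zeta$, because with at least that probability every choice is replaced by action $1$.

Since $f_i$ permutes $R_i$, the payoffs of player $i$'s agents sum to $d\zeta+\sum_aM(a)U_i(a)$. Fix a map $\varphi:[d]\to[d]$. Sum the equilibrium inequalities for each agent $(i,a_i)$ deviating to $\varphi(a_i)$:
$$\chi_i\sum_aM(a)\big[U_i(\varphi(a_i),a_{-i})-U_i(a)\big]\le\frac\epsilon4\Big(d\zeta+\sum_aM(a)U_i(a)\Big)+\delta\rho\sum_aM(a).$$
The last term accounts for the random replacement. Since $U_i\ge1$, the right side is at most $\epsilon\sum_aM(a)U_i(a)$. So the normalization of $M$ is a relative $\epsilon$-correlated equilibrium.

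It remains to run these dynamics in the original game. In each round, player $i$ computes $m_i[a]=\Pr[a\in R_i]$ from its agents' mixed strategies, using the matrix-tree theorem. It plays $m_i/\|m_i\|_1$. Its agents' feedback is then determined by $m_i$, by $\nu_i$, and by the shared number $\prod_j\|m_j\|_1$. The measure $M$ is proportional to the weighted play with weights $w^t\prod_j\|m_j^t\|_1$. ∎

## C Proof of Theorem 7.1

### C.1 Normalization

Suppose a column has no packing entry. Set it large enough to cover all the rows it meets, and remove it together with those rows. Scale the remaining columns so that $\max_iP_{ij}=1$. Every feasible $x^*$ then has entries at most one.

Put $\delta=\epsilon/8$. Delete the covering entries below $\delta/N$, cap the others at $N/\delta$, and multiply $C$ by $(1+\delta)/(1-\delta)$. The vector $(x^*+\frac\delta N\mathbf1)/(1+\delta)$ is feasible for the new program. Indeed, a row with a capped entry is covered by that entry alone, and any other row loses at most $\delta$ from the deletions. Conversely, a $\delta$-feasible vector for the new program is $\epsilon$-feasible for the old one.

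These steps are local. We may therefore assume that $|\log C_{kj}|\le L/4$ for all nonzero entries, and it suffices to find an $\epsilon/8$-feasible vector. Fix a feasible $x^*$ for the normalized program.

### C.2 The Implicit Step

Put $\iota=e^{-L}$. We prove the following by induction on $t\le T$.

- **(a)** Equations (2) and (3) hold exactly, and (1) and (4) hold up to factors in $[e^{-\iota},e^\iota]$.
- **(b)** The entries of each vector $\log\pi_k^t$ differ by at most $4L$. In particular they lie in $[-5L,0]$.
- **(c)** $x^t\le e^{2\kappa}x^{t-1}$.
- **(d)** $\|y^t\|_1+\|z^t\|_1\le e^{L/4}$.
- **(e)** $Px^t\le2L\mathbf1$.

At $t=0$, equation (1), (b) and (d) hold. Also $\|x^0\|_1\le1$, which gives $Px^0\le\mathbf1$. Assume the statements before time $t$.

Measure distances between pairs $(x,z)$ by
$$\max\Big\{\|\log x-\log\tilde x\|_\infty,\ \tfrac4\eta\|\log z-\log\tilde z\|_\infty\Big\}.$$
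Let $D$ be the unit ball about $(x^{t-1},z^{t-1})$. By (1), (d) and $1\le(P^\top y^{t-1})_j\le\|y^{t-1}\|_1$, we have $|\log(C_{kj}x_j)|\le L$ on $D$.

On distributions with entries at least $e^{-5L}$, the mean value theorem gives
$$|\psi(\pi)-\psi(\tilde\pi)|\le5L\|\pi-\tilde\pi\|_1.\tag{14}$$

Write $(x',z')=\Gamma(x,z)$. Each bound in the following table applies both to the sup norm of the quantity on $D$ and to its Lipschitz constant there.

| Quantity | Bound | Reason |
|---|---|---|
| $\log(y/y^{t-1})$ | $O(\kappa L)=O(1/L)$ | (2), and $Px\le2eL\mathbf1$ by (e) |
| $\log(\pi/\pi^{t-1})$ | $O(\eta L)$ | (3) and (b); normalizing at most doubles the bound |
| $\psi(\pi_k)-\psi(\pi_k^{t-1})$ | $O(\eta L^2)$ | (14) and the previous row |
| $f_k$ | $O(L)$ | the two previous rows |
| $\frac4\eta\log(z'/z^{t-1})$ | $O(L^2/\alpha)=O(1/L)$ | (4) |
| $\log(x'/x^{t-1})$ | $O(1/L)$ | (1), and (a) at time $t-1$ |

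The last row uses that $\log\sum_ib_ie^{u_i}$ is $1$-Lipschitz in $\|u\|_\infty$ when $b\ge0$.

So $\Gamma$ maps $D$ into itself and contracts distances by a factor of at most $1/3$. After $L$ iterations the residual is at most $3^{-L}\le\iota$. This proves (a).

The exponents in (3) differ by at most $(4Le^{\eta/4}+2\eta L)/(1+\eta)\le4L$. This proves (b).

The numerator of (1) grows by a factor of at most $e^{O(\eta L)}$, while $y^t\ge e^{-\kappa}y^{t-1}$. Since $O(\eta L)+2\iota\le\kappa$, this proves (c).

### C.3 The Potential

Let $\pi^*_{kj}=C_{kj}x_j^*/(Cx^*)_k$, and define
$$\Psi^t=\sum_kz_k^t\big(\alpha+\psi(\pi_k^t)-\langle\pi_k^*,\log\pi_k^t\rangle\big)+\frac\eta\kappa\|y^t\|_1.$$

Fix a covering row and omit its index. Write
$$\Delta\psi=\psi(\pi^t)-\psi(\pi^{t-1}),\qquad K=\mathrm{KL}(\pi^t\|\pi^{t-1}),\qquad f^*=\sum_j\pi_j^*\log\frac{C_{kj}x_j^t}{\pi_j^t}.$$
Equation (3) says that
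$$z^t\log\pi_j^t-z^{t-1}\log\pi_j^{t-1}-\eta z^t\log\frac{C_{kj}x_j^t}{\pi_j^t}$$
does not depend on $j$. Its inner product with $\pi^t-\pi^*$ is therefore zero. Using $\langle\pi^t,\log\pi^{t-1}\rangle=\psi(\pi^{t-1})+\Delta\psi-K$, this reads
$$\Delta\big[z^t(\psi(\pi^t)-\langle\pi^*,\log\pi^t\rangle)\big]=\eta z^t(f^t-f^*)+z^{t-1}(\Delta\psi-K).\tag{15}$$

By (14) and Pinsker's inequality, we have the intrinsic Lipschitz bound $(\Delta\psi)^2\le50L^2K\le\alpha K$. By (a),
$$z^te^{\eta f^t/\alpha}\le e^\iota z^{t-1}e^{-\Delta\psi/\alpha}.$$
Apply $e^u\ge1+u$ on the left and $e^{-u}\le1-u+u^2$ on the right, which is valid since $|\Delta\psi|\le\alpha$. This gives
$$\alpha\,\Delta z^t\le-\eta z^tf^t-z^{t-1}(\Delta\psi-K)+O(\alpha\iota z^{t-1}).\tag{16}$$
Adding (15) and (16), the row's term in $\Psi$ increases by at most $-\eta z^tf^*+O(\alpha\iota z^{t-1})$.

Next use $\log u\le u-1$, the feasibility of $x^*$, and (1):
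$$-\sum_kz_k^tf_k^*\le\sum_j\frac{x_j^*}{x_j^t}\sum_kz_k^t\pi_{kj}^t-\|z^t\|_1\le e^\iota\langle y^t,Px^*\rangle-\|z^t\|_1\le e^\iota\|y^t\|_1-\|z^t\|_1.\tag{17}$$

For the prices, $\Delta y_i^t\le\kappa y_i^t((Px^t)_i-1)+\kappa$. If $y_i^t>1$, this follows from $e^{-u}\ge1-u$. If $y_i^t=1$, the left side is nonpositive and the right side is nonnegative. Summing and using (1),
$$\tfrac1\kappa\Delta\|y^t\|_1\le e^\iota(N+\|z^t\|_1)-\|y^t\|_1+N.\tag{18}$$

The main terms of (17) and (18) cancel. By the table, $y^t$ and $z^t$ are within a factor of two of their previous values. Therefore
$$\Delta\Psi^t\le2\eta N+O(\alpha\iota e^{L/4})\le N.$$
The same argument applies at every earlier step, and $\Psi^0\le\alpha N+2N^2$. Since $\alpha-\log N\ge1$ and $\eta/\kappa=L^{-2}$,
$$\|y^t\|_1+\|z^t\|_1\le L^2\Psi^t\le L^2(\alpha N+2N^2+NT)\le e^{L/4}.$$
This proves (d).

For (e), first suppose $t\le L^2$. Then (c) gives $Px^t\le e^2\mathbf1$. If $t>L^2$, then (c) gives $(Px^s)_i\ge e^{-2}(Px^t)_i$ in each of the last $L^2=1/\kappa$ steps. By (2) and (d),
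$$e^{-2}(Px^t)_i-1\le\log y_i^t\le L/4.$$
This proves (e) and completes the induction.

### C.4 The Output and the Lower Bound

Telescoping (2) and using (d) gives $\kappa\sum_t((Px^t)_i-1)\le L$. Hence $P\bar x\le(1+L^3/T)\mathbf1$.

Telescoping (4) gives
$$\eta\sum_tf_k^t\ge-\alpha\log z_k^T-\log N-\alpha\iota T\ge-\alpha L.$$
By Jensen's inequality, $f_k^t\le\log(Cx^t)_k\le(Cx^t)_k-1$. Hence $C\bar x\ge(1-L^8/T)\mathbf1$, and $\bar x$ is $\epsilon/8$-feasible.

The algorithm evaluates $\Gamma$ a total of $O(LT)=O(L^9/\epsilon)$ times. Each evaluation consists of entrywise operations and a constant number of sums over each row and column. This gives the upper bound.

For the lower bound, consider the equations $x_1=c$ and $x_j+x_{j+1}=1$ along a path of length at least $1/\epsilon$, where $c\in\{1/4,3/4\}$. Write each equation as one packing row and one covering row. Both programs are feasible. In any $\epsilon$-feasible vector, $|x_{j+2}-x_j|\le2\epsilon$, so $|x_j-c|\le j\epsilon$ for odd $j$. Every odd-indexed variable with $j<1/(4\epsilon)$ therefore determines $c$. The two programs differ only in the rows encoding $x_1=c$, so this requires $\Omega(1/\epsilon)$ local iterations. ∎
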